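\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newcommand{\defn}[1]{\textbf{\textit{#1}}}
\newcommand{\oedp}{\textsc{oedp}}
\newcommand{\eps}{\varepsilon}

\title{A Simpler Proof of the External-Memory Bound\\ for Online Event Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \defn{online event-detection problem} (\oedp), $N$ keys arrive one at a time, and a key must be reported at the moment of its $\lceil\phi N\rceil$th arrival. Bender et al.\ showed that with $O(M)$ words of RAM, disk blocks of size $B$, and $\phi>1/M+\Omega(1/N)$, this takes
$O\bigl(\bigl(\frac1B+\frac{M}{(\phi M-1)N}\bigr)\log\frac NM\bigr)$
amortized I/Os per item. The logarithm drops to $\log\frac1{\eps M}$ if keys that are less than $\eps N$ below the threshold may also be reported, where $1/N\le\eps<\phi$. Their proof builds a cascade of Misra-Gries tables and searches it by fractional cascading.

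We give a short, self-contained proof of both bounds. Our algorithm is deterministic and never searches the disk for a key. It updates each range of keys on disk often enough that a frequent key is moved to RAM before it reaches the threshold. For exact reporting, it needs no frequency estimator.
\end{abstract}

\section{Introduction}

A monitoring system often has to raise an alarm the moment it has seen some key, such as a network address, too many times. Bender et al.~\cite{Bender18} formalized this task. Fix a stream $S=(s_1,\ldots,s_N)$ and a \defn{reporting threshold} $T=\lceil\phi N\rceil$. The $T$th arrival of a key is a \defn{$\phi$-event}. An algorithm solves the \defn{online event-detection problem} (\oedp) if it reports each $\phi$-event before reading the next item, and makes no other reports. In the \defn{approximate} \oedp, it may also report keys whose counts exceed $(\phi-\eps)N$.

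This paper gives a simpler proof of their main result, which is Theorem~1 of~\cite{Bender18} together with its exact case (Result~1 and Corollary~1 there). We do not treat their separate results on delayed reporting and power-law streams.

\subsection*{Event Detection in External Memory}

When the counts do not fit in RAM, they must be kept on disk. Buffering lets one record an arrival for much less than one I/O~\cite{Arge03,Buchsbaum00}. However, the counts on disk are then out of date, and looking up the current count after every arrival is too expensive.

Bender et al.\ respond by making lookups rare. They stack Misra-Gries tables~\cite{MisraGries82} of geometrically increasing sizes, pass the decrements of each table to the next, and show that every prefix of the stack is a frequency estimator. The top table, in RAM, decides when a key deserves a lookup. Fractional cascading~\cite{Chazelle86} keeps each lookup to $O(1)$ I/Os per table. Flags on the entries, and one further table, record which keys have been looked up or reported. The work later appeared in expanded form~\cite{Pandey20,Singh21}; our comparisons refer to~\cite{Bender18}. We know of no other approach to the theorem in the literature.

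\subsection*{Results}

As in~\cite{Bender18}, the length $N$ is known in advance, keys and counts take $O(1)$ words, and RAM holds $O(M)$ words.

\begin{result}
Let $1/N\le\eps<\phi<1$ and $\phi\ge 1/M$. The approximate \oedp{} can be solved deterministically with
$O\bigl(\bigl(\frac1B+\frac1{\phi N}\bigr)\log\frac1{\eps M}\bigr)$
amortized I/Os per item. For $\eps=1/N$, the same algorithm solves the exact \oedp.
\end{result}

This implies the bounds of~\cite{Bender18} over their whole range of parameters, because $\frac1{\phi N}<\frac{M}{(\phi M-1)N}$ whenever $\phi>1/M$.

\paragraph{The idea.}
Divide the keys into intervals, and count in RAM the arrivals in each \emph{interval}. After about $T/3$ of them, bring the interval's counts on disk up to date, and split it if it has too many keys. Any key now found to have count at least $T/3$ moves to RAM for good; there are at most $3/\phi$ such keys. Every other key has fewer than $T/3$ counted arrivals and fewer than $T/3$ pending ones. So events happen only to keys that are already being counted in RAM.

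This argument removes the cascade of estimators, the lookups, the fractional cascading, and the flags. It needs only merge sort and a way to deliver arrivals to their intervals. Since the intervals are given numbers in RAM, a fixed forest of buffers can deliver them, and nothing is ever rebalanced.

\paragraph{Borrowed tools.}
The forest of buffers is a static form of the buffered repository tree of Buchsbaum et al.~\cite{Buchsbaum00}; see also Arge's buffer tree~\cite{Arge03} and the tournament tree of Kumar and Schwabe~\cite{Kumar96}. Our intervals split like B-tree leaves~\cite{Bayer72}. For approximate reporting we use the decrement step of Misra and Gries~\cite{MisraGries82}, applied in batches as by Manku and Motwani~\cite{Manku02}. Giving suspicious keys their own counters is familiar from traffic measurement~\cite{Estan03}, and letting a count lag by a fraction of the threshold is familiar from distributed monitoring~\cite{Keralapura06}. Our contribution is the observation that bounding the lag interval by interval makes lookups unnecessary.

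\section{Preliminaries}

This section fixes the model and describes the delivery mechanism.

\paragraph{The model.}
An I/O moves a block of $B$ words between RAM and disk, and work in RAM is free~\cite{Aggarwal88}. We assume $B\le M\le N$, since a shorter stream can be counted in RAM. Keys are totally ordered, for instance as bit strings. The algorithm of~\cite{Bender18} keeps $M$ table entries of $O(1)$ words each in RAM, besides its working buffers. We likewise allow $O(M)$ words, and return to the constant in Section~\ref{sec:online}.

We write $\log x$ for $\max\{1,\log_2x\}$. Merge sort, started from runs of length $M$, sorts $k$ records in $O(\lceil k/B\rceil\log(k/M))$ I/Os.

\paragraph{Approximate event detection.}
An algorithm for the approximate \oedp{} must report a key by the time of its $\phi$-event, and must not report a key whose count so far is at most $(\phi-\eps)N$. A key may thus be reported early. One can ask either that it never be reported again, or that it also be reported at the event itself, with repeats allowed. Our proof covers both conventions.

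\paragraph{Mailboxes.}
A \defn{mailbox} is a multiset of keys. To \defn{post} a key is to add it to a given mailbox. To \defn{collect} a mailbox is to output its contents and empty it.

\begin{lemma}\label{lem:mail}
Consider mailboxes numbered $1,\ldots,m$, none of which ever holds more than $q$ keys. Let $b=\min\{B,q\}$ and $h=\lceil\log(mb/M)\rceil$. With $O(M)$ words of RAM and $O(m+M/b)$ I/Os of setup, a post costs $O(h/b)$ amortized I/Os and a collection costs $O(h+q/b)$ I/Os.
\end{lemma}

\begin{proof}
Take $\lceil M/b\rceil$ complete binary trees of height $h$. They have $O(m+M/b)$ nodes and at least $m$ leaves. Leaf $i\le m$ has room for $q$ keys, and each internal node has room for $2b$. The roots are in RAM, and the other nodes have fixed disk addresses.

To post a key to mailbox $i$, tag it with $i$ and put it in the root above leaf $i$. Working from the top down, whenever an internal node holds $b$ or more keys, move $b$ of them one level toward their leaves. A node receives at most $b$ keys during a post, so it never overflows and ends with fewer than $b$. A move costs $O(1)$ I/Os and advances $b$ keys, and each key advances at most $h$ times.

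To collect mailbox $i$, remove the keys tagged $i$ from leaf $i$ and its $h$ ancestors.
\end{proof}

\section{Bucketed Counting and Online Event Detection}

We first describe a counting structure that keeps every large count in RAM. Detecting events then takes one comparison per arrival.

\subsection{Bucketed counting}

Let $1/N\le\eps<\phi<1$ and $\phi\ge1/M$. We may assume $\eps\le1/M$, because lowering $\eps$ to $1/M$ strengthens the guarantee and does not change $\log\frac1{\eps M}$. Set
\[
n=\lceil 3/\eps\rceil,\qquad q=\min\{n,\lceil T/3\rceil\},\qquad m=2\lceil n/q\rceil .
\]
Thus $M\le n\le 3N$ and $mq\le4n$.

\paragraph{Layout.}
Some keys are \defn{watched}. A watched key has a counter in RAM and remains watched forever. The universe of keys is partitioned into at most $m$ intervals, called \defn{buckets}, which have distinct numbers from $1,\ldots,m$ in no particular order. A bucket records its unwatched keys in two places:
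\begin{itemize}[noitemsep]
\item its \defn{page}, an array on disk of at most $q$ (key, count) pairs;
\item its mailbox, which holds the arrivals since the page was written.
\end{itemize}
A directory in RAM stores each bucket's endpoints, number, and mailbox size. Initially there is one empty bucket and no key is watched.

\paragraph{Rebuilding.}
To \defn{rebuild} one bucket, or all buckets together, do the following.
\begin{enumerate}[noitemsep]
\item Read the pages and collect the mailboxes. Sort, and add up the count of each key.
\item Remove each key with count at least $T/3$ from the list and watch it, starting from that count.
\item While the list has more than $n$ keys, subtract $1$ from every count in it and delete the zeros.
\item Cut the list into pages of $q$ pairs, the last possibly shorter. (An empty list gives one empty page.) Divide the rebuilt interval accordingly into new buckets with empty mailboxes.
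\end{enumerate}

\paragraph{Processing an arrival.}
If the arriving key is watched, increment its counter. Otherwise, post it to its bucket. If that mailbox now holds $q$ keys, rebuild the bucket (a \defn{local} rebuild). If there are then $m$ buckets, rebuild them all (a \defn{global} rebuild).

A local rebuild handles at most $2q$ keys, so it adds at most one bucket. A global rebuild leaves at most $\lceil n/q\rceil=m/2$ buckets. Hence the bucket numbers never run out.

\paragraph{Correctness.}
Let $f(x)$ be the number of arrivals of key $x$ so far. Let $c(x)$ be its recorded count: its counter if it is watched, and otherwise its page count plus its number of copies in the mailbox. Put $E=\lfloor N/(n+1)\rfloor$, and note that
\begin{equation}\label{eq:E}
E<\eps N/3<T/3 .
\end{equation}

\begin{lemma}\label{lem:count}
After each arrival has been processed, every key $x$ has $f(x)-E\le c(x)\le f(x)$, and every unwatched key $x$ has $c(x)<2T/3$.
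\end{lemma}

\begin{proof}
Arrivals are forgotten only in Step~3. Each round of that step forgets at least $n+1$ arrivals, at most one per key. So there are at most $E$ rounds in the entire run, which proves the first claim. An unwatched key has page count less than $T/3$ by Step~2, and at most $q-1<T/3$ copies in its mailbox.
\end{proof}

\paragraph{I/O complexity.}
Every $q$ posts pay for rebuilding a constant number of buckets.

\begin{lemma}\label{lem:cost}
The structure uses $O(M)$ words of RAM and processes the stream in
$O\bigl(\bigl(\frac NB+\frac1\phi\bigr)\log\frac1{\eps M}\bigr)$ I/Os.
\end{lemma}

\begin{proof}
Each watched key has arrived at least $T/3$ times, so there are at most $3/\phi\le3M$ of them. The directory has at most $m\le4n/q\le36/\phi\le36M$ entries. Sorting and the mailboxes also use $O(M)$ words.

Let $L=\log\frac1{\eps M}$, and let $b$ and $h$ be as in Lemma~\ref{lem:mail}. Since $mb\le4n$, we have $h=O(L)$, and the setup and all posts together cost $O(NL/b)$ I/Os.

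There are at most $N/q$ local rebuilds. A global rebuild involves $m$ buckets, and at least $m/2$ local rebuilds separate it from the previous global rebuild or the start. So at most $3N/q$ buckets are rebuilt in all. A rebuild of $k$ buckets handles at most $2kq\le8n$ records. Its collections, sorting, and scans, apart from Step~3, therefore cost $O(kqL/b)$ I/Os. These costs sum to $O(NL/b)$.

Step~3 runs for at most $E\le N/n$ rounds in all. Each round scans at most $8n$ pairs, for a total of $O(N/b)$ I/Os.

Finally, $n\ge B$ gives $b=\min\{B,\lceil T/3\rceil\}$, and so $N/b\le N/B+3/\phi$.
\end{proof}

\subsection{Online event detection}\label{sec:online}

The reporting rule is as follows.
\begin{quote}
\emph{After processing an arrival of $x$, report $x$ if it is watched and its counter equals $T-E$.}
\end{quote}

\begin{theorem}\label{thm:main}
Let $1/N\le\eps<\phi<1$ and $\phi\ge1/M$. With $O(M)$ words of RAM, the approximate \oedp{} on a stream of length $N$ can be solved deterministically with
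\[
O\!\left(\left(\frac1B+\frac1{\phi N}\right)\log\frac1{\eps M}\right)
\]
amortized I/Os per item. For every $\phi>1/M$, this is
$O\bigl(\bigl(\frac1B+\frac{M}{(\phi M-1)N}\bigr)\log\frac1{\eps M}\bigr)$.%
\footnote{Our convention that $\log x\ge1$ loses nothing. The whole structure occupies $O(mq+M)=O(n)$ words, so for $\eps\ge1/(2M)$ it can be kept in RAM and performs no I/Os.}
\end{theorem}

\begin{proof}
The rule reads only RAM, so Lemma~\ref{lem:cost} gives the cost. When a key $x$ is reported, $f(x)\ge c(x)\ge T-E>(\phi-\eps)N$, so the report is permitted.

Now let $x$ have a $\phi$-event at time $t$. By Lemma~\ref{lem:count}, $c(x)\ge T-E$ once $s_t$ has been processed. Let $t'\le t$ be the first time at which this holds. The value $c(x)$ rises only when $x$ arrives, and then by one, so $s_{t'}=x$ and $c(x)=T-E$ at time $t'$. By~\eqref{eq:E} this exceeds $2T/3$, so $x$ is watched by Lemma~\ref{lem:count}. Hence $x$ is reported at time $t'$.

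The counter of a watched key never falls and rises at each of its arrivals, so no key is reported twice. If a report is also wanted at time $t$ itself, replace ``equals'' by ``is at least'' in the rule.
\end{proof}

\paragraph{Exact reporting.}
Take $\eps=1/N$. Then $n=3N$ and $E=0$, so Step~3 never runs and $c(x)=f(x)$. The rule reports a key at its $T$th arrival and at no other time.

\begin{corollary}\label{cor:exact}
Let $1/M<\phi<1$. With $O(M)$ words of RAM, the \oedp{} on a stream of length $N$ can be solved deterministically with
$O\bigl(\bigl(\frac1B+\frac1{\phi N}\bigr)\log\frac NM\bigr)$
amortized I/Os per item, and hence with
$O\bigl(\bigl(\frac1B+\frac{M}{(\phi M-1)N}\bigr)\log\frac NM\bigr)$.
\end{corollary}

In this case there are at most $1+N/q<m$ buckets, so global rebuilds do not occur either. The exact algorithm only posts keys, merges a full mailbox into its page, watches the frequent keys, and splits the page.

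\paragraph{Remark on the size of RAM.}
The proof does not rely on a large constant in $O(M)$. For any fixed $0<\delta\le1/3$, it suffices to have room for $M$ (key, count) pairs and $O(\delta M+B)$ further words, where the hidden constant does not depend on $\delta$. To see this, set
\[
n=\lceil1/(\delta\eps)\rceil,\qquad q=\min\{n,\lceil\delta T\rceil\},\qquad p=\lceil\delta^{-3}\rceil q,\qquad m=2\lceil n/p\rceil .
\]
Let pages hold $p$ pairs, and watch keys from count $(1-2\delta)T$. Run the sorting and the mailboxes with $\max\{\lceil\delta M\rceil,B\}$ in place of $M$.

Now $E<\delta\eps N<\delta T$, and an unwatched key has $c(x)<(1-\delta)T<T-E$, so correctness follows as before. At most $M/(1-2\delta)\le(1+6\delta)M$ keys are watched. Since $n/q\le2M/\delta^2$, the directory has at most $m\le4\delta M+2$ entries. Still at most $3N/q$ buckets are rebuilt, and each cost in Lemma~\ref{lem:cost} grows by a factor that depends only on $\delta$.

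\paragraph{Remark on removing the logarithm.}
If $\phi\ge B/M$ and $T\le M$, the exact algorithm uses only $O(1/B)$ amortized I/Os per item. Indeed, $m\le36/\phi$ gives $h=O(1)$, each local rebuild sorts only $O(M)$ records, and $T\ge\phi M\ge B$ gives $b\ge B/3$.

\section{Conclusion}

For $\phi\ge1/M$, an event detector with $O(M)$ words of RAM does not need current counts on disk, or any way to query them. It is enough that those counts lag by less than a third of the threshold, because the few keys for which the lag could matter fit in RAM. One counter per interval of keys enforces this lag, and both bounds of Bender et al.\ follow.

\end{document}
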